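# Three Channels per Point Are Necessary and Sufficient for Continuous Chirality Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based networks cannot tell a point cloud from its mirror image, so they are often supplemented with chirality-sensitive features. We ask how many continuous features are needed to separate *every* chiral cloud from its mirror image. For $n$ ordered points in $\mathbb R^3$, dimension counting gives about $3n$ as an upper bound, while the classical topological lower bound oscillates between about $n$ and $2n$. We close this gap: the minimum is $3n-O(\log n)$, and it is $dn-O_d(\log n)$ in $\mathbb R^d$. With fewer features, every encoder fails on a cloud that is as far from its mirror image as its size permits. We also prove that linearly many channels are necessary and sufficient for unordered clouds and for learned cross-product channels. The main proof computes an Euler class in Morava $E$-theory.

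## 1 Introduction

A molecule and its mirror image have the same interatomic distances, yet they can behave very differently. An $E(3)$-invariant model assigns them the same prediction. A common remedy keeps the invariant backbone and adds signed volumes, torsions or cross products (Adams et al., 2022; Morehead & Cheng, 2024).

For an ordered cloud, such as a protein backbone, the distances leave only one bit undetermined. However, this bit cannot be stored in one continuous feature. With five or more points, a cloud can be deformed into its mirror image without ever becoming achiral. Any continuous pseudoscalar must vanish somewhere along the way. Such *chiral zeros* have long been known in stereochemistry (Ruch, 1972; Weinberg & Mislow, 2000). They raise a basic question about network width: how many features are needed to avoid them altogether? To our knowledge, the leading term of the answer was unknown in every dimension $d\ge3$.

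In this work, we determine that term. Our contributions are:

(1) For ordered clouds, the minimum number of continuous chirality features is $dn-O_d(\log n)$. In three dimensions, three channels per point suffice, and two fail for all large $n$.

(2) For unordered clouds in $\mathbb R^3$, the minimum lies between $2n-O(\log n)$ and $3n-2$.

(3) If chirality enters only through one layer of learned cross products, then $\Theta(n)$ of them are necessary and sufficient for universality.

## 2 Related Works

**Chirality in geometric learning.** Inner products and determinants generate the polynomial rotation invariants, which underlies the universal models of Villar et al. (2021). Dumitrescu et al. (2025) discuss the blindness of $E(3)$-equivariant generative models to chirality. Yang et al. (2026) mix polar and axial vector channels before taking norms. They show that random mixing separates a fixed non-degenerate input from its mirror image with high probability. We use their mixing identity to realize our upper bound, which holds for all inputs simultaneously.

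**Low-dimensional invariants.** Dym & Gortler (2025) show that about $2dn$ generic invariants separate all rotation orbits. The same dimension count gives about $dn$ features if only mirror pairs must be separated. Our explicit features use the classical Wronski map (see Eremenko & Gabrielov, 2002). The main new result is the matching lower bound.

**Topological lower bounds.** Chirality features give sections of the determinant line bundle over the Grassmannian $G_d(\mathbb R^{n-1})$. Their number must therefore exceed the height of the first Stiefel–Whitney class, computed by Stong (1982). This bound is at most $2^{\lceil\log_2(n-1)\rceil}<2n$, whatever the value of $d$.

Astey (1980) and Davis (1984) obtained stronger obstructions for maps on a product of two projective spaces from Euler classes in Brown–Peterson theory. Their work essentially covers $d=2$. Products of more factors were studied by Johnson & Wilson (1985) and, for motion planning, by Davis (2018). We follow this Euler-class strategy and carry out the computation in Drinfeld's (1974) ring of level structures.

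## 3 Method

### 3.1 Preliminary

An ordered cloud is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, where $n>d\ge2$. We remove translations by assuming throughout that $\sum_i x_i=0$. The rows of $X$ then lie in $\mathbf 1^\perp\cong\mathbb R^{n-1}$.

The mirror image of $X$ is $\bar X=JX$, where $J=\operatorname{diag}(-1,1,\dots,1)$. The cloud is *chiral* if $\bar X\notin SO(d)X$, which holds exactly when $\operatorname{rank}X=d$.

An *encoder of width $N$* is a continuous $SO(d)$-invariant map $c$ from clouds to $\mathbb R^N$. It is *chirality-complete* if $c(X)\ne c(\bar X)$ for every chiral $X$. We write $\chi(n,d)$ for the least width of such an encoder.

This is also the width needed for universality on top of a distance-based backbone. Distances determine $X$ up to $O(d)$. Hence the distances together with $c$ separate all $SO(d)$-orbits exactly when $c$ is chirality-complete. In that case, every continuous invariant target on a compact set is a continuous function of the distances and $c$.

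We call $X$ *whitened* if $XX^\top=I_d$. For every cloud,
$$\min_{R\in SO(d)}\|RX-\bar X\|_F=2\sigma_{\min}(X).$$
Thus whitened clouds are the farthest from their mirror images among clouds of the same Frobenius norm.

### 3.2 Chirality detection with $d$ channels per point

Associate with $X$ a polynomial curve and its Wronskian:
$$p_X(\tau)=\sum_{i=1}^{n-1}(x_i-x_n)\tau^{i-1},\qquad W_X=\det\big(p_X,p_X',\dots,p_X^{(d-1)}\big).$$
Fix distinct real numbers $\tau_1,\tau_2,\dots$.

**Proposition 3.1 (Explicit features).** *For $N=d(n-1-d)+1$, the encoder $(W_X(\tau_j))_{j\le N}$ is chirality-complete. For $d=3$, so is the encoder formed by the $3n-11$ norms*
$$c_j(X)=\big\|p_X''(\tau_j)+p_X(\tau_j)\times p_X'(\tau_j)\big\|.$$

*Proof.* We have $W_{RX}=\det(R)W_X$. If $X$ is chiral, the components of $p_X$ are linearly independent polynomials, so $W_X\ne0$. After row reduction they have distinct degrees, each at most $n-2$. Hence $\deg W_X\le d(n-1-d)$, and $W_X$ cannot vanish at $N$ points.

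For $d=3$, the cloud $-X$ is a rotation of $\bar X$. The polar–axial mixing identity (Yang et al., 2026) gives $c_j(X)^2-c_j(-X)^2=4W_X(\tau_j)$. ∎

### 3.3 A matching lower bound

Dimension counting alone does not show that this construction is near-optimal. For $n=9$ and $d=3$ it uses 16 features, but eight suffice. Indeed, one can apply the alternating threefold cross product of $\mathbb R^8$ (Brown & Gray, 1967) to the rows of $X$. Our main theorem shows that such savings are at most logarithmic.

**Theorem 3.2 (Width of chirality detection).** *For each $d\ge2$ there is a constant $C_d$ such that every encoder of width $N\le dn-C_d\log n$ satisfies $c(X)=c(\bar X)$ at some whitened cloud $X$. Consequently,*
$$dn-C_d\log n\ \le\ \chi(n,d)\ \le\ d(n-1-d)+1.$$

The explicit version is Theorem A.4, and the deduction is in Appendix A.5. The only assumptions on the encoder are continuity and invariance.

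The failure causes a constant prediction error. If $X$ is the cloud supplied by the theorem, then $f(Y)=\det(YX^\top)$ is rotation-invariant and bounded by 1 in absolute value on whitened clouds. It equals $1$ at $X$ and $-1$ at $\bar X$. Every readout of the distances and $c$ therefore errs by at least 1 on one of them.

For $d=3$ and $n=2^s+23$ with $s\ge7$, the explicit version gives
$$3n-68\le\chi(n,3)\le3n-11.\tag{1}$$

| $n$ | Stiefel–Whitney lower bound | Our lower bound | Upper bound |
|---|---|---|---|
| 151 | 256 | 385 | 442 |
| 279 | 512 | 769 | 826 |
| 535 | 1024 | 1537 | 1594 |

### 3.4 Unordered clouds

An unordered cloud is chiral if no rotation followed by a relabeling takes it to its mirror image. Let $\chi_{\rm set}(n,d)$ be the least width of a permutation-invariant encoder that separates all such mirror pairs.

**Corollary 3.3 (Identical points).** *For $d\ge3$,*
$$(d-1)n-O_d(\log n)\le\chi_{\rm set}(n,d)\le d(n-1)+1.$$

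### 3.5 Learned cross-product channels

Theorem 3.2 concerns one encoder that serves all targets. We now let the features depend on the target, and instead restrict how chirality enters. In $\mathbb R^3$, a *$K$-channel axial network* is a function
$$\Phi(X)=\rho\big(X,\ u_1(X)\times v_1(X),\dots,u_K(X)\times v_K(X)\big).$$
Here $u_j,v_j$ are arbitrary continuous $O(3)$-equivariant vector features. The readout $\rho$ is continuous and invariant under the simultaneous standard action of $O(3)$ on all its arguments. The number $K$ counts cross products over the whole cloud.

**Theorem 3.4 (Learned channels).** *Let $n\ge4$. If $K\ge\lfloor3n/2\rfloor-5$, these networks approximate every continuous $SO(3)$-invariant function uniformly on compact sets. If $K<\lfloor n/4\rfloor$, there are such a function, with values in $[-1,1]$, and a compact set on which every network has uniform error at least 1.*

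The proof is in Appendix A.6.

## 4 Conclusion and Discussion

For ordered clouds, detecting chirality continuously takes asymptotically as many features as the cloud has degrees of freedom. The obstruction already occurs on maximally chiral inputs, so excluding nearly flat clouds does not remove it.

Three questions remain. We do not determine the exact lower-order term of $\chi(n,d)$. Corollary 3.3 and Theorem 3.4 give the linear order but not the leading constant. Finally, our explicit features are global, and we make no claim about their numerical conditioning.

## A Theory Details

### A.1 Setup and notation

Fix $k\ge2$. Let $\operatorname{val}$ denote the 2-adic valuation and $\alpha(b)$ the number of ones in the binary expansion of $b$. Then
$$\operatorname{val}(b!)=b-\alpha(b),\qquad \alpha(b)\le\log_2(b+1).$$
For $b\ge1$, put
$$\nu(b)=\operatorname{val}\frac{(kb)!}{(b!)^k}=k\alpha(b)-\alpha(kb),\qquad \ell(b)=(2^k-1)\nu(b)+\binom k2.$$
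Call $b$ *admissible* if $2^{\operatorname{val}(b)}\ge2(k-1)\ell(b)$.

We use the following two published results.

**Fact I (Morava $E$-theory; Goerss & Hopkins, 2004; Hopkins et al., 2000, §5).** Let $\kappa=\overline{\mathbb F}_2$. There is an even, 2-periodic $E_\infty$ ring spectrum $E$ with
$$E^0=W(\kappa)[[u_1,\dots,u_{k-1}]],$$
whose formal group law $F$ is the universal deformation of a height-$k$ law over $\kappa$. Complex vector bundles have Euler classes in $E^0$-cohomology. These are multiplicative under direct sums, and line bundles satisfy $e(L\otimes L')=e(L)+_Fe(L')$.

The series $[2]_F(z)$ is a unit times a monic polynomial $g(z)$ of degree $2^k$, and
$$E^*(\mathbb{RP}^\infty)=E^*[z]/(g(z)).$$
Here $z$ is the Euler class of the complexified tautological line bundle.

**Fact II (Level structures; Drinfeld, 1974, Proposition 4.3 and its proof).** The ring of full level-2 structures on $F$ has a presentation
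$$D=E^0[t_1,\dots,t_k]/(g_1,\dots,g_k),$$
where $g_j$ is monic in $t_j$ with coefficients in $E^0[t_1,\dots,t_{j-1}]$. It is a complete regular local ring with residue field $\kappa$ and regular parameters $t_1,\dots,t_k$. Over $D$,
$$g(z)=\prod_{I\subseteq\{1,\dots,k\}}(z-t_I),\tag{2}$$
where $t_I$ is the formal sum of the $t_i$ with $i\in I$.

Let $\mathfrak m$ be the maximal ideal of $D$, and let $\operatorname{ord}$ denote the $\mathfrak m$-adic order. The associated graded ring is a polynomial ring over $\kappa$, so orders add under multiplication. Each $t_I$ with $I\neq\emptyset$ has order one. Comparing linear coefficients in (2) therefore gives
$$\operatorname{ord}(2)=2^k-1.\tag{3}$$
This is the source of the improvement over Stiefel–Whitney classes. An even coefficient vanishes in mod-2 cohomology, whereas in $D$ it only raises the order.

### A.2 Detecting cohomology classes

Let $P=(\mathbb{RP}^{2a-1})^k$, and let $z_j\in E^0(P)$ be the class $z$ on the $j$-th factor.

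**Lemma A.1 (Detection).** *If $\varphi(z_1,\dots,z_k)=0$ in $E^0(P)$ for a power series $\varphi$ over $E^0$, then*
$$\varphi(t_1,\dots,t_k)\in(t_1^a,\dots,t_k^a)\subset D.$$

*Proof.* **Step 1 (Realize the quotient rings by modules).** Let $R=E\wedge\Sigma^\infty_+\mathbb N^k$. This is an $E_\infty$ algebra over $E$ with $\pi_*R=E_*[t_1,\dots,t_k]$. Write $M/r$ for the cofiber of multiplication by $r$, and define
$$M_0=(R/g_1)\otimes_R\cdots\otimes_R(R/g_k),\qquad M_j=M_{j-1}/t_j^a.$$
The sequence $g_1,\dots,g_k,t_1^a,\dots,t_k^a$ is regular by Fact II. Thus $M_j$ has only even homotopy groups, and
$$\pi_0M_j=D/(t_1^a,\dots,t_j^a).$$

Since $\pi_1(R/g_i)=0$, the restriction map $[R/g_i,R/g_i]_R\to\pi_0(R/g_i)$ is injective. Multiplication by $g_i$ is therefore null-homotopic on $R/g_i$, and hence on every $M_j$. By (2), each $g(t_i)$ lies in $(g_1,\dots,g_k)$. It too acts null-homotopically on every $M_j$.

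**Step 2 (Evaluate one factor).** Let $A$ and $\bar A$ be the $E$-valued function spectra of $\mathbb{RP}^\infty_+$ and $\mathbb{RP}^{2a-1}_+$. The sphere bundle of $a$ copies of the complexified tautological line is homotopy equivalent to $\mathbb{RP}^{2a-1}$. Its Gysin sequence is a cofiber sequence
$$A\xrightarrow{z^a}A\longrightarrow\bar A.\tag{4}$$

By Fact I, $A$ is a free $E$-module on $1,z,\dots,z^{2^k-1}$. Define
$$\operatorname{ev}_j:M_{j-1}\otimes_EA\to M_{j-1}$$
to be multiplication by $t_j^i$ on the summand indexed by $z^i$. Then $\operatorname{ev}_j\circ z\simeq t_j\circ\operatorname{ev}_j$. This is immediate on all summands but the last, where it follows from $g(t_j)\simeq0$.

Taking cofibers of $z^a$ and $t_j^a$ gives an $E$-module map
$$M_{j-1}\otimes_E\bar A\to M_j.$$
For $y\in\pi_0M_{j-1}$, it sends $y\otimes z^i$ to the class of $t_j^iy$.

**Step 3 (Evaluate all factors).** Since $\mathbb{RP}^{2a-1}$ is a finite complex, $E^0(P)=\pi_0(\bar A^{\otimes_Ek})$. The class $1\in\pi_0M_0$ and the maps from Step 2 give a composite
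$$\bar A^{\otimes k}\to M_0\otimes\bar A^{\otimes k}\to M_1\otimes\bar A^{\otimes(k-1)}\to\cdots\to M_k.$$
On $\pi_0$, it is $E^0$-linear and sends every monomial in the $z_j$ to the same monomial in the $t_j$. By (4), $z_j^a=0$, so only finitely many monomials of $\varphi$ matter. The claim follows. ∎

### A.3 A nonvanishing class

**Lemma A.2 (The central coefficient has least valuation).** *Let $b$ be admissible. Suppose that the nonnegative integers $i_1,\dots,i_k\le b+\ell(b)$ sum to $kb$ and are not all equal to $b$. Then*
$$\operatorname{val}\binom{kb}{i_1,\dots,i_k}\ge\nu(b)+1.$$

*Proof.* Put $s=\operatorname{val}(b)$ and $\ell=\ell(b)$. The ratio of this coefficient to the central one is $\prod_j b!/i_j!$.

If $i_j=b+e$ with $e>0$, then $e\le\ell<2^s$. Thus
$$\operatorname{val}(b!/i_j!)=-\operatorname{val}(e!)\ge1-e.$$

If $i_j=b-f$ with $f>0$, then $f\le(k-1)\ell\le2^{s-1}$, so $\alpha(f-1)\le s-1$. Thus
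$$\operatorname{val}(b!/i_j!)=s+\operatorname{val}((f-1)!)=s+f-1-\alpha(f-1)\ge f.$$

The numbers $e$ and the numbers $f$ have the same sum, and at least one $e$ occurs. The ratio therefore has valuation at least one. ∎

Define
$$w=t_1+_F\cdots+_Ft_k,\qquad \Delta=\prod_{i<j}(t_i+_Ft_j).$$

**Lemma A.3 (Nonvanishing).** *If $b$ is admissible and $a=b+\ell(b)+1$, then*
$$\Delta w^{kb}\notin\mathfrak a:=(t_1^a,\dots,t_k^a).$$

*Proof.* **Step 1 (Make the formal sum additive).** The series $w$ is $\sum_jt_j$ plus monomials of degree at least two. Assign each such monomial to a variable that divides it. This gives
$$w=s_1+\cdots+s_k,\qquad s_j\in t_j(1+\mathfrak m).$$
The $s_j$ are again regular parameters, and $\mathfrak a=(s_1^a,\dots,s_k^a)$.

Let $S_j$ be the initial form of $s_j$. The natural surjection
$$\kappa[S_1,\dots,S_k]/(S_1^a,\dots,S_k^a)\longrightarrow\operatorname{gr}_{\mathfrak m}(D/\mathfrak a)\tag{5}$$
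is an isomorphism, because both sides have length $a^k$.

**Step 2 (Isolate the central term).** Expand $w^{kb}$ by the multinomial theorem, and write $\ell=\ell(b)$. Modulo $\mathfrak a$, only monomials with all exponents at most $b+\ell$ remain. By (3), the element
$$\theta=\Delta\cdot\frac{(kb)!}{(b!)^k}$$
has order exactly $\ell$. Lemma A.2 and (3) then give
$$\Delta w^{kb}\equiv\theta\,(s_1\cdots s_k)^b\pmod{\mathfrak a+\mathfrak m^{kb+\ell+1}}.$$

**Step 3 (The central term survives).** The initial form of the right side is $(S_1\cdots S_k)^b$ times a nonzero homogeneous polynomial of degree $\ell$. Every exponent in it is at most $b+\ell<a$. It is therefore nonzero in (5), which proves the lemma. ∎

### A.4 A zero on an orthonormal frame

Call a map $\psi$ on a product of spheres *multi-odd* if it changes sign whenever one argument does.

**Theorem A.4 (Explicit version).** *Let $b$ be admissible, $m\ge2(b+\ell(b)+1)$ and $N\le2kb$. Then every continuous multi-odd map $\psi:(S^{m-1})^k\to\mathbb R^N$ vanishes at some orthonormal $k$-tuple. In particular, this holds whenever $N\le km-C'_k\log m$, for a constant $C'_k$ and all $m\ge k$.*

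*Proof.* **Step 1 (Form a section).** Put $a=b+\ell(b)+1$ and restrict $\psi$ to $(S^{2a-1})^k$. Regard its values as lying in $\mathbb C^{kb}$. Let $L_j$ be the complexified tautological line bundle on the $j$-th factor of $P$. The map
$$(r_1,\dots,r_k)\longmapsto\Big(\psi(r_1,\dots,r_k),\ (\langle r_i,r_j\rangle)_{i<j}\Big)$$
defines a section over $P$ of
$$(L_1\otimes\cdots\otimes L_k)^{\oplus kb}\ \oplus\ \bigoplus_{i<j}L_i\otimes L_j.$$

**Step 2 (Apply the obstruction).** If $\psi$ has no zero at an orthonormal tuple, this section is nowhere zero. The Euler class of the bundle then vanishes:
$$(z_1+_F\cdots+_Fz_k)^{kb}\prod_{i<j}(z_i+_Fz_j)=0.$$
Lemma A.1 gives $\Delta w^{kb}\in\mathfrak a$, contradicting Lemma A.3.

**Step 3 (Choose $b$).** Put $\ell_*=\lceil k2^k\log_2m\rceil+k^2$. Then $\ell(b)\le\ell_*$ for all $1\le b<m$. Let $h$ be the least power of two with $h\ge2k\ell_*$. Let $b$ be the largest multiple of $h$ with $2(b+\ell_*+1)\le m$.

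For large $m$, this $b$ is positive and admissible, and
$$2kb\ge km-2k(\ell_*+1+h)=km-O_k(\log m).$$
The finitely many remaining values of $m$ are covered by enlarging $C'_k$. ∎

### A.5 Proofs for ordered and unordered clouds

*Proof of Theorem 3.2.* Put $\psi(X)=c(X)-c(JX)$. Rotation invariance gives $\psi(RX)=\det(R)\psi(X)$ for all $R\in O(d)$. Thus $\psi$ is multi-odd in the rows of $X$.

Apply Theorem A.4 with $k=d$ and $m=n-1$. It gives a zero whose rows are orthonormal in $\mathbf1^\perp$, which is a whitened cloud. The upper bound is Proposition 3.1.

For (1), take $k=3$ and $b=2^{s-1}\ge64$. Then $\nu(b)=1$ and $\ell(b)=10$, so $b$ is admissible. With $n=2b+23$ we obtain $\chi(n,3)\ge6b+1=3n-68$. ∎

*Proof of Corollary 3.3.* **Lower bound.** Fix $\lambda\in\mathbf1^\perp$ with $\|\lambda\|>1$, whose entries are distinct and do not form a set symmetric about zero. Consider clouds whose first row is $\lambda$ and whose other $d-1$ rows are unit vectors in $\{\mathbf1,\lambda\}^\perp$.

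When those rows are orthonormal, the cloud is chiral as an unordered set. Indeed, an orthogonal symmetry of the set commutes with
$$XX^\top=\operatorname{diag}(\|\lambda\|^2,1,\dots,1),$$
so it preserves or negates the first coordinate. The choice of $\lambda$ excludes negation. Since the first coordinates are distinct, the symmetry fixes every point. The points span $\mathbb R^d$, so it is the identity.

Now apply Theorem A.4 to $c(X)-c(JX)$, with $k=d-1$ and $m=n-2$.

**Upper bound.** We use the usual generic-projection argument (cf. Dym & Gortler, 2025). Invariant polynomials separate the orbits of the compact group $SO(d)\times S_n$. Their reflection-odd parts therefore vanish simultaneously exactly on achiral clouds. By Noetherianity, finitely many of these odd parts, $\Psi=(\psi_1,\dots,\psi_r)$, have the same zero set.

Consider pairs $(X,B)$ with $X$ chiral, $B\in\mathbb R^{N\times r}$ and $B\Psi(X)=0$. They form a semialgebraic set of dimension at most $d(n-1)+Nr-N$. If $N=d(n-1)+1$, some $B$ occurs in no such pair. Then $B\Psi$ is the required encoder. ∎

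### A.6 Proof for learned channels

*Proof of Theorem 3.4.* **Step 1 (Cross products with no common chiral zero).** Take $K=\lfloor3n/2\rfloor-5$ and
$$y_j(X)=p_X(\tau_j)\times p_X'(\tau_j).$$
If $y_j(X)=0$, then both $W_X$ and $W_X'=\det(p_X,p_X',p_X''')$ vanish at $\tau_j$. For chiral $X$, the polynomial $W_X$ is nonzero and has degree at most $3n-12<2K$. Hence $q(X)=\sum_j\|y_j(X)\|^2>0$.

**Step 2 (Approximate a target).** Write a target as $f=f_++f_-$, where $f_\pm(X)=(f(X)\pm f(-X))/2$. For $\varepsilon>0$, the vector
$$h_j(X)=\frac{f_-(X)\,y_j(X)}{q(X)+\varepsilon}$$
is continuous and $O(3)$-equivariant. Therefore
$$f_++\sum_j\langle y_j,h_j\rangle=f_++\frac{q}{q+\varepsilon}f_-$$
is a $K$-channel axial network. The function $f_-$ vanishes wherever $q$ does. By Dini's theorem, the error tends to zero uniformly on compact sets as $\varepsilon\downarrow0$.

**Step 3 (A hard target).** Put $a=\lfloor n/4\rfloor-1$. Choose mutually orthogonal subspaces of $\mathbf1^\perp$ of dimensions $a+1$, $a+1$ and $2a+1$. For $r,r'\in S^a$, let $X(r,r')$ have rows $r$, $r'$ and $r*r'$ in these subspaces. Here $*$ denotes multiplication of polynomials, so $r*r'\ne0$.

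If $RX(r,r')$ is another member of this family for some $R\in O(3)$, then
$$R=\operatorname{diag}(\epsilon,\epsilon',\epsilon\epsilon'),\qquad \epsilon,\epsilon'\in\{\pm1\},$$
which has determinant one. Thus the compact set $\Sigma$ of all rotations of the family is disjoint from $-\Sigma$. The function
$$f(X)=\frac{\operatorname{dist}(X,-\Sigma)-\operatorname{dist}(X,\Sigma)}{\operatorname{dist}(X,-\Sigma)+\operatorname{dist}(X,\Sigma)}$$
is continuous, rotation-invariant and $[-1,1]$-valued. It equals $\pm1$ on $\pm\Sigma$.

**Step 4 (All channels vanish somewhere).** On this family, equivariant vector features are sections of
$$V=\Lambda_1\oplus\Lambda_2\oplus(\Lambda_1\otimes\Lambda_2)\quad\text{over }\mathbb{RP}^a\times\mathbb{RP}^a,$$
where the $\Lambda_i$ are the real tautological lines. The mod-2 cohomology of the base is $\mathbb F_2[\xi,\eta]/(\xi^{a+1},\eta^{a+1})$, and
$$w_2(V)=\xi^2+\xi\eta+\eta^2.$$
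The middle coefficient of $(1+z+z^2)^a$ is odd, because the coefficients are symmetric and sum to $3^a$. Hence $w_2(V)^a=\xi^a\eta^a\ne0$.

On the open set where $u_j\times v_j\ne0$, the bundle $V$ has two independent sections, so $w_2(V)$ restricts to zero. If these $K$ sets covered the base, the relative cup product would give $w_2(V)^K=0$. This is impossible for $K\le a$.

All cross products therefore vanish at some $X\in\Sigma$, and also at $-X$. It follows that
$$\Phi(-X)=\rho(-X,0,\dots,0)=\rho(X,0,\dots,0)=\Phi(X).$$
Since $f(X)=1$ and $f(-X)=-1$, the uniform error on $\Sigma\cup(-\Sigma)$ is at least 1. ∎
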